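# A Short Convergence Proof for Derivative-Free Variance Reduction on Shared Memory Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

AsySZO+ is a lock-free zeroth-order algorithm for smooth, possibly non-convex finite sums. Its $O(\frac{1}{bT})$ rate was derived from a variance estimate, a count of delayed updates and a recursively weighted Lyapunov function. In this paper, we replace all three by one deterministic induction: throughout an epoch, every search direction stays close to the zeroth-order gradient at the snapshot. The descent lemma then applies to each iteration separately, for arbitrary mini-batches and arbitrary delays within an epoch. We also show by examples that the published statement needs two corrections. The epoch length must be bounded, and in one extreme range of the Lipschitz constants the bias term needs an additional absolute factor. Outside that range, we recover the published constants.

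## 1. Introduction

Many learning problems reveal only function values, and large instances are solved by threads that share one parameter vector. Lian et al. (2016) gave an asynchronous zeroth-order algorithm for this setting with rate $O(1/\sqrt T)$. Gu, Huo, Deng & Huang (2018) combined it with SVRG (Johnson & Zhang, 2013) and mini-batches of size $b$. Their main result, Theorem 2, gives the resulting algorithm AsySZO+ the rate $O(\frac1{bT})$, up to a finite-difference bias. A detailed derivation appears in the preliminary version (Gu et al., 2016).

Representative analyses are compared in Table 1. Specifically, Reddi et al. (2016) studied non-convex SVRG through the Lyapunov function $f(x_t)+c_t\|x_t-\widetilde x\|^2$. Huo & Huang (2016) extended this method to asynchronous updates, and the derivation for AsySZO+ follows the same plan. Ji et al. (2019) obtained sharper results for sequential zeroth-order SVRG. Among shorter arguments, Li & Li (2018) simplified the sequential first-order analysis. The closest recent work is by Jiang et al. (2026), who treat a delayed recursive estimator by summing its sampling and delay errors directly.

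*Table 1. Ingredients of representative proofs. The algorithms and parameter ranges differ between rows.*

| Reference | Zeroth-order | Asynchronous | Lyapunov weights | Variance estimate | Delay counting |
|---|---|---|---|---|---|
| Reddi et al. (2016) | No | No | Yes | Yes | – |
| Huo & Huang (2016) | No | Yes | Yes | Yes | Yes |
| Gu et al. (2016; 2018) | Yes | Yes | Yes | Yes | Yes |
| Jiang et al. (2026) | No | Yes | No | Yes | Yes |
| Theorem 1 below | Yes | Yes | No | No | No |

These proofs pay for the error of one iteration with the progress of other iterations. We observe that the parameters of AsySZO+ make this unnecessary, because each direction has small *relative* error in every execution.

The tools are classical. Bounding staleness by the lengths of earlier steps goes back at least to Bertsekas & Tsitsiklis (1989). Comparing a whole pass with the gradient at its starting point is standard for incremental methods (Bertsekas & Tsitsiklis, 2000), and descent under relative errors is treated by Polyak (1987). Our contribution is to show that these tools suffice for AsySZO+.

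**Notations.**

- $N$ is the dimension, $Y$ is the number of coordinates updated per iteration, and $\kappa=N/Y$.
- There are $S$ epochs of $m$ iterations each, and $T=Sm$.
- $e_j$ is the $j$-th unit vector, and $P_J$ projects onto the coordinates in $J$.
- $\gamma>0$ is the steplength, and $\mu_1,\dots,\mu_N$ are the finite-difference radii.
- $L$ and $\widetilde L$ are the Lipschitz constants of Section 3.1.
- $\omega=\frac{L^2}{N}\sum_j\mu_j^2$, $\delta_j=L\mu_j/2$, and $\delta^2=\sum_j\delta_j^2=N\omega/4$.

**Organization.** Section 2 reviews the algorithm and the published bound. Section 3 states our results, and Section 4 shows that both corrections are needed. Section 5 concludes. The complete proof is in Appendix A.

## 2. Asynchronous Stochastic Zeroth-Order Algorithm

In this section, we first fix the problem and the algorithm, and then state the bound to be proved.

### 2.1. Problem Statement

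We consider

$$\min_{x\in\mathbb R^N} f(x)=\frac1l\sum_{i=1}^l f_i(x),\tag{1}$$

with smooth, possibly non-convex $f_i$. The zeroth-order gradients are

$$g_i(x)=\sum_{j=1}^N\frac{f_i(x+\mu_je_j)-f_i(x-\mu_je_j)}{2\mu_j}\,e_j,\qquad g=\frac1l\sum_{i=1}^l g_i.\tag{2}$$

If $\mu_j=0$, the quotient means the partial derivative. Gu et al. (2018) call $g_i$ the mixture gradient.

### 2.2. Brief Review of AsySZO+

We omit the epoch index where possible. An epoch starts from the snapshot $x_0=\widetilde x=x^s$ and computes $\widetilde g=g(\widetilde x)$. Iteration $t$ reads a vector $\widehat x_t$, selects a mini-batch $\mathcal B(t)$ of size $b$ and a coordinate set $J(t)$ of size $Y$, and sets

$$v_t=\widetilde g+\frac1b\sum_{i\in\mathcal B(t)}\big(g_i(\widehat x_t)-g_i(\widetilde x)\big),\qquad d_t=-\gamma\kappa P_{J(t)}v_t,\qquad x_{t+1}=x_t+d_t.\tag{3}$$

The next snapshot is $x^{s+1}=x_m$.

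A read may miss parts of earlier updates. Equation (12) of Gu et al. (2018) models this as

$$\widehat x_t=x_t-\sum_{k\in K(t)}B_kd_k,\qquad K(t)\subseteq\{0,\dots,t-1\},\tag{4}$$

where each $B_k$ is diagonal with entries in $\{0,1\}$.

As in the original analysis, $J(t)$ is uniform given the history, $\widehat x_t$ and $\mathcal B(t)$. We write $\mathbb E_t$ for this conditional expectation. Each iterate takes finitely many values, so all expectations are finite.

### 2.3. The Published Convergence Rate

Define

$$\mathcal G_T=\frac1T\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\mathbb E\|\nabla f(x_t^{s+1})\|^2,\qquad \Delta=f(x^0)-\mathbb Ef(x^S).$$

Besides smoothness, Theorem 2 of Gu et al. (2018) assumes $\|g_i(x)\|\le\widehat L\|\nabla f_i(x)\|$ and $K(t)\subseteq\{t-\tau,\dots,t-1\}$. For $\alpha,u_0\in(0,1)$, it takes

$$\gamma=\frac{u_0b}{\widetilde Ll^\alpha},\qquad \sigma=u_0\left(\frac12-4\widehat L\left(\frac{13LYu_0b}{5N\widetilde L}+\frac{8NL^2\tau^2u_0^2b^2}{5Y\widetilde L}\right)\right),\tag{5}$$

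with $\sigma>0$ understood, and requires

$$\tau<\min\left\{\frac{\frac{5\widetilde LN^2}{2Y}-\frac{2LY^2}{N^2}}{8L^2u_0b},\ \frac{\big(\frac1{8\widetilde L}-\frac{13LYu_0b}{5N\widetilde L}\big)5Y\widetilde L}{8NL^2u_0^2b^2}\right\}.\tag{6}$$

Its conclusion is

$$\mathcal G_T\le\frac{\widetilde Ll^\alpha\Delta}{\sigma bT}+\frac{Nu_0\omega}{4\sigma}=\frac{u_0}{\sigma}\left(\frac{\Delta}{\gamma T}+\frac{N\omega}4\right).\tag{7}$$

The printed statement does not specify $m$, and it is false if $m$ is left free (Example 1). The missing choice comes from the Lyapunov method. The weights $c_t$ listed in the theorem obey a linear recursion with multiplier $1+\theta$, where

$$\theta=\frac{\gamma\widetilde LN^2}{Y}+\frac{4N^2\gamma^2\widetilde L^2}{b(Y-2N\widetilde L^2\gamma^2\tau^2)}\le\frac{5u_0bN^2}{Yl^\alpha}\quad\text{for large }l.$$

The method keeps $(1+\theta)^m\le e$ by taking

$$m=\left\lfloor\frac{Yl^\alpha}{5u_0bN^2}\right\rfloor.\tag{8}$$

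To our recollection, this is the value fixed inside the proof of Gu et al. (2016). Huo & Huang (2016) state the analogous value in their theorems. Our main proof covers (8), and also epochs up to $N$ times as long.

## 3. Convergence Rate by One-Step Descent

We first give the smoothness assumption, then resolve the two difficulties of the analysis, and finally state the convergence rate.

### 3.1. Lipschitz Smooth Assumption

**Assumption 1.** *The constants $L,\widetilde L>0$ satisfy, for all $i$, $x$ and $y$,*

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad\|g_i(x)-g_i(y)\|\le\widetilde L\|x-y\|.$$

The second inequality only names a constant. Each coordinate of $g_i$ is an average of translates of a partial derivative, so $\widetilde L=\sqrt NL$ is always admissible. Assumption 1 is in force throughout.

### 3.2. Difficulties for the Analysis

#### 3.2.1. Bias of the Zeroth-Order Gradient

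The first difficulty is that $g\ne\nabla f$. We use the following standard estimate (see Lian et al., 2016), and include its proof.

**Lemma 1.** *For all $x$ and $j$, we have $|\langle g(x)-\nabla f(x),e_j\rangle|\le\delta_j$. Hence $\|g(x)-\nabla f(x)\|\le\delta$.*

#### 3.2.2. Inconsistent Reading and Sampling

The second difficulty is that $v_t$ is computed from a stale point and from only a few components. One lemma handles both errors.

**Lemma 2.** *Suppose that*

$$5\kappa m\gamma\widetilde L\le1.\tag{9}$$

*Then, in every execution and for every $0\le t<m$,*

$$\|v_t-g(x_t)\|\le\frac{2t}{3m}\|v_t\|.\tag{10}$$

**Remark 1.** The proof never compares $\widehat x_t$ with $x_t$. It compares both with the snapshot. Missing part of an update can only shorten that update, so the delay plays no role.

### 3.3. Convergence Rate Analysis

**Theorem 1.** *Assume (9). Let $C=1$ if $\kappa\gamma L\le\frac{m+8}{9m}$, and let $C=19$ otherwise. For arbitrary mini-batches and arbitrary reads of the form (4), every iteration satisfies*

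$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2+C\gamma\,\frac{N\omega}4.\tag{11}$$

*Consequently,*

$$\mathcal G_T\le2\left(\frac{\Delta}{\gamma T}+C\,\frac{N\omega}4\right).\tag{12}$$

Substituting the published parameters gives the main theorem of Gu et al. (2018).

**Corollary 1.** *Let $\gamma=\frac{u_0b}{\widetilde Ll^\alpha}$ and $1\le m\le\frac{Yl^\alpha}{5u_0bN}$. For every $\sigma\in(0,u_0/2]$, and in particular for the value in (5),*

$$\mathcal G_T\le\frac{\widetilde Ll^\alpha\big(f(x^0)-\mathbb Ef(x^S)\big)}{\sigma bT}+C\,\frac{Nu_0\omega}{4\sigma}.\tag{13}$$

*If $m$ is at most the value in (8) and $L\le5N\widetilde L$, then $C=1$, and (13) is exactly (7).*

**Remark 2.** The assumption involving $\widehat L$, the delay bound $\tau$ and condition (6) are not used. For $\omega=0$ the constant $C$ disappears, and we obtain Corollary 1 of Gu et al. (2018). The factor $1/b$ comes entirely from the choice $\gamma\propto b$, which shortens the epochs in the same proportion.

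**Remark 3.** Under (8), the case $C=19$ requires $\widetilde L<L/(5N)$, meaning that finite differencing erases almost all curvature. In that range (7) can fail (Example 2). The cause is a transposed ratio. The descent step of Gu et al. (2016) uses $Y/N$ for the second moment of the coordinate sampling, whose value is $N/Y$, and the same ratio appears in (5). With $N/Y$ in its place, $\sigma>0$ implies $\kappa\gamma L<5/(104\widehat L)$, so that $C=1$ for every $\widehat L\ge\frac12$.

**Remark 4.** For completeness, Appendix B proves the same bound for much longer epochs, using random mini-batches and bounded delays. It is not needed for Theorem 1 or Corollary 1.

## 4. Examples

In this section, we show that neither correction can be dropped. Both examples use $\tau=0$, $Y=b=S=1$ and $\alpha=\frac12$. In both, $\sigma$ and the two entries of the minimum in (6) are positive, so all printed hypotheses hold.

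### 4.1. The Epoch Length

**Example 1.** Let $N=1$, $l=2$, $u_0=\frac1{100}$, $\gamma=u_0/\sqrt2$ and $\varepsilon=\gamma/4$. Take

$$f_1(x)=\tfrac12x^2,\qquad f_2(x)=\tfrac12(2\varepsilon-1)x^2,\qquad x^0=1.$$

Then $f(x)=\varepsilon x^2/2$. Central differences are exact, so $L=\widetilde L=\widehat L=1$ and $\sigma=0.396\,u_0$. With independent uniform signs $\xi_t$, iteration (3) reads

$$x_{t+1}=(1-\gamma\varepsilon)x_t-\gamma(1-\varepsilon)\xi_t(x_t-1).$$

Since $(1-\gamma\varepsilon)^2\ge1-\gamma^2/2$ and $(1-\varepsilon)^2\ge\frac34$,

$$\operatorname{Var}x_{t+1}=(1-\gamma\varepsilon)^2\operatorname{Var}x_t+\gamma^2(1-\varepsilon)^2\,\mathbb E(x_t-1)^2\ge\Big(1+\frac{\gamma^2}4\Big)\operatorname{Var}x_t.$$

Also $\operatorname{Var}x_2>0$, because $x_1\neq1$. Thus $\mathbb Ef(x_m)$ grows exponentially in $m=T$. The right side of (7) tends to $-\infty$, while the left side is nonnegative.

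### 4.2. The Constant in the Bias Term

**Example 2.** Let $w$ be the $4$-periodic function with $w(z)=1-|z|$ on $[-2,2]$, and let $\varphi'=\frac32+w$. Take $N=100$, $l=4$, $\mu_j=2$, $x^0=0$, and $f_i(x)=\sum_j\varphi(\langle x,e_j\rangle)$ for all $i$.

Then $L=1$ and $N\omega/4=100$. Since $w$ has mean zero, every coordinate of $g_i$ is identically $\frac32$. Hence $\widetilde L=10^{-3}$ is admissible, and $\varphi'\ge\frac12$ allows $\widehat L=3$.

Choose $u_0=4\cdot10^{-5}$. Then $\gamma=\frac1{50}$, $\sigma=0.48752\,u_0$, and (8) gives $m=1$. The single iteration moves one coordinate from $0$ to $-3$, so $\Delta=\int_{-3}^0\varphi'=4$. Therefore

$$\mathcal G_1=100\cdot\big(\tfrac52\big)^2=625,\qquad\frac{u_0}\sigma\Big(\frac\Delta\gamma+\frac{N\omega}4\Big)=\frac{300}{0.48752}<616.$$

So (7) fails even under (8), and some factor $C>1$ is necessary. We have not optimized the value $19$.

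## 5. Conclusion

In this paper, we gave a short proof of the $O(\frac1{bT})$ rate of AsySZO+. One induction shows that sampling and inconsistent reading together cause only a relative error in the search direction. The objective itself then decreases in expectation at each iteration, up to the finite-difference bias. The argument removes the proportionality and delay assumptions of the original theorem, and our examples show that the two corrections to its statement are needed.

## Appendix A. Proofs of the Main Results

**Proof of Lemma 1.** The $j$-th coordinate of $g(x)$ is the mean of $\partial_jf(x+ue_j)$ over $u\in[-\mu_j,\mu_j]$. It differs from $\partial_jf(x)$ by at most the mean of $L|u|$, which is $\delta_j$. ∎

**Proof of Lemma 2.** We show by induction on $t$ that

$$\|v_t-\widetilde g\|\le\frac t{4m}\|\widetilde g\|\qquad\text{and}\qquad\|g(x_t)-\widetilde g\|\le\frac t{4m}\|\widetilde g\|.\tag{14}$$

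Suppose this holds at all $k<t$. Then (9) gives

$$\|d_k\|\le\gamma\kappa\cdot\tfrac54\|\widetilde g\|\le\frac{\|\widetilde g\|}{4m\widetilde L}\qquad(k<t).$$

The vector $x_t-\widetilde x$ is the sum of these $t$ steps. By (4), $\widehat x_t-\widetilde x$ is the sum of the same steps with some coordinates set to zero. Both vectors therefore have norm at most $t\|\widetilde g\|/(4m\widetilde L)$. Since every $g_i$ is $\widetilde L$-Lipschitz, (14) follows.

Finally, (14) gives $\|v_t-g(x_t)\|\le\frac t{2m}\|\widetilde g\|$ and $\|v_t\|\ge\frac34\|\widetilde g\|$, which imply (10). ∎

**Proof of Theorem 1.** Write $x=x_t$, $v=v_t$, $d=d_t$, $p=\nabla f(x_t)$ and $\lambda=\frac{m+8}{9m}$. By Lemmas 1 and 2, and since $(t/m)^2\le1-\frac1m$,

$$\|v-p\|^2\le\tfrac89\big(1-\tfrac1m\big)\|v\|^2+2\delta^2=(1-\lambda)\|v\|^2+2\delta^2.$$

Expanding the left side gives $2\langle p,v\rangle\ge\|p\|^2+\lambda\|v\|^2-2\delta^2$.

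Each coordinate lies in $J(t)$ with probability $1/\kappa$, so $\mathbb E_td=-\gamma v$ and $\mathbb E_t\|d\|^2=\kappa\gamma^2\|v\|^2$. The descent lemma $f(x+d)\le f(x)+\langle p,d\rangle+\frac L2\|d\|^2$ now yields

$$\mathbb E_tf(x+d)\le f(x)-\frac\gamma2\|p\|^2+\gamma\delta^2-\frac\gamma2(\lambda-\kappa\gamma L)\|v\|^2.\tag{15}$$

If $\kappa\gamma L\le\lambda$, this proves (11) with $C=1$.

Otherwise, we use the smoothness of $g$ instead. For $u\in[0,1]$, Lemma 1 gives

$$\langle\nabla f(x+ud)-p,\,d\rangle\le u\widetilde L\|d\|^2+2\sum_j\delta_j|\langle d,e_j\rangle|.$$

Integrate over $u$, and use $\mathbb E_t|\langle d,e_j\rangle|=\gamma|\langle v,e_j\rangle|$ and Cauchy–Schwarz. We obtain (15) with $\widetilde L$ in place of $L$ and with the additional term

$$2\gamma\delta\|v\|\le\frac{\gamma}{18}\|v\|^2+18\gamma\delta^2.$$

By (9), $\lambda-\kappa\gamma\widetilde L\ge\lambda-\frac1{5m}\ge\frac19$. This proves (11) with $C=19$.

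Taking expectations in (11) and summing over all $T$ iterations gives (12). ∎

**Proof of Corollary 1.** The bound on $m$ is exactly (9). Since $\mathcal G_T\ge0$ and $\sigma/u_0\le\frac12$, inequality (12) gives

$$\frac\sigma{u_0}\mathcal G_T\le\frac\Delta{\gamma T}+C\frac{N\omega}4,$$

which is (13). If $m$ is at most the value in (8) and $L\le5N\widetilde L$, then $\kappa\gamma L\le\frac{L}{5Nm\widetilde L}\le\frac1m\le\frac{m+8}{9m}$, so $C=1$. ∎

## Appendix B. A Supplement on Longer Epochs

**Proposition 1.** *Suppose that $K(t)\subseteq\{t-\tau,\dots,t-1\}$, and that $\mathcal B(t)$ is sampled uniformly, with or without replacement, given the history and $\widehat x_t$. Put $\eta=\gamma^2\widetilde L^2/b$. Then (12) holds with $C=1$ whenever*

$$6\kappa\eta(m+\tau^2)\le1\qquad\text{and}\qquad\kappa(\gamma L+2\gamma^2L^2\tau^2)(2+3\eta m^2)\le1.$$

**Proof.** Fix an epoch. Let $z_t=-d_t/\gamma$. Its conditional mean given the history and $\widehat x_t$ is $h_t=g(\widehat x_t)$. Put $Z=\sum_t\mathbb E\|z_t\|^2$ and $H=\sum_t\mathbb E\|h_t\|^2$, and decompose

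$$\widehat x_t-\widetilde x=(\widehat x_t-x_t)-\gamma\sum_{k<t}h_k-\gamma\sum_{k<t}(z_k-h_k).$$

Summed over $t$, the second moments of the three terms are at most $\gamma^2\tau^2Z$, $\gamma^2m^2H/2$ and $\gamma^2mZ$. The first two bounds use Cauchy–Schwarz, and the third uses orthogonality of martingale differences.

The variance of a sample mean gives

$$\mathbb E\|z_t\|^2\le\kappa\,\mathbb E\|h_t\|^2+\frac{\kappa\widetilde L^2}b\,\mathbb E\|\widehat x_t-\widetilde x\|^2.$$

Hence $Z\le\kappa H+3\kappa\eta\big((m+\tau^2)Z+m^2H/2\big)$, and the first hypothesis yields $Z\le\kappa(2+3\eta m^2)H$.

By Lemma 1, $\|h_t-\nabla f(x_t)\|^2\le2\delta^2+2L^2\|\widehat x_t-x_t\|^2$. Expanding the left side, applying the descent lemma and summing, we get

$$\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\frac2\gamma\mathbb E\big(f(x_0)-f(x_m)\big)+2m\delta^2+\Big[(\gamma L+2\gamma^2L^2\tau^2)Z-H\Big].$$

The bracket is nonpositive by the second hypothesis. Summing over the epochs completes the proof. ∎

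**Remark 5.** Let $l\to\infty$ with the other parameters in (5) fixed, so that $\gamma\to0$. Proposition 1 allows $m$ up to order $\gamma^{-3/2}$. The Lyapunov argument of Gu et al. (2016) requires $c_1\le\widetilde LN^2/(2Y)$, while its recursion gives

$$c_1\ge\Big(1+\frac{\gamma\widetilde LN^2}{Y}\Big)^{m-2}\,\frac{2LY\widetilde L^2\gamma^2}{b}\qquad(m\ge2).$$

This forces $m=O(\gamma^{-1}\log\gamma^{-1})$. Thus, for large $l$, Proposition 1 covers every epoch length that the original argument admits.
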